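\documentclass{article}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{float}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}

\title{A Short Proof That Full NGMRES on the Preconditioned Richardson Iteration Equals Right-Preconditioned GMRES until Stagnation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For an invertible linear system with an invertible preconditioner, Y.~He proved that full nonlinear GMRES (NGMRES) applied to the preconditioned Richardson iteration generates the iterates of right-preconditioned GMRES, as long as the GMRES residual norms strictly decrease. We prove this theorem in a few lines by counting degrees of polynomials. The proof constructs no basis of a Krylov subspace and uses neither orthogonality nor linear independence of vectors. Under the corresponding strict-decrease assumptions, it also yields the left-preconditioned theorem, and the theorems for window depth $m\geq1$ when the transpose of the preconditioned matrix is a polynomial of degree at most $m$ in that matrix. The same count shows that He's two variants of full Anderson acceleration reproduce preconditioned GMRES started after one Richardson step, until that GMRES run stagnates.
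\end{abstract}

\section{Introduction}

Nonlinear GMRES (NGMRES) \cite{WO} and Anderson acceleration (AA) \cite{Anderson} speed up a fixed-point iteration by recombining earlier iterates, with weights taken from a small least-squares problem. Recent studies include a convergence analysis of NGMRES for nonlinear problems \cite{HRX} and a two-grid interpretation of both methods \cite{AHHL}. On linear problems, both are understood largely through their relation to GMRES \cite{SS}. The purpose of this work is to simplify the proof of that relation for NGMRES.

Let $A,P\in\mathbb{R}^{n\times n}$ be invertible and let $b\in\mathbb{R}^n$. We solve
\begin{equation*}
 g(x)=Ax-b=0
\end{equation*}
by accelerating the preconditioned Richardson iteration
\begin{equation}\label{eq:q}
 q(x)=x+P(b-Ax).
\end{equation}
As in \cite{He}, $\bar r_k=g(x_k)$ is the {\bf classical residual} of an iterate $x_k$, and $r(x)=Pg(x)$ is the {\bf preconditioned residual}. Arithmetic is exact throughout.

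The link between NGMRES and GMRES goes back to Washio and Oosterlee \cite{WO}. De Sterck \cite[Section 2.3]{DS} explains it through the Krylov subspace generated by the unaccelerated iterates, and notes that the accelerated iterates generate the same subspace. That last step needs a hypothesis (see Example \ref{ex:stag}), and justifying it is the main work in a complete proof. Greif and He \cite[Theorem 2.6]{GH} proved the equivalence for $P=I$ when the GMRES residual norms strictly decrease, and applied it to explicitly preconditioned systems. He \cite[Theorem 2.3]{He} proved, under the same hypothesis, that full NGMRES applied to \eqref{eq:q} is right-preconditioned GMRES. These are the complete proofs known to us. Both follow the argument of Walker and Ni \cite{WN} for AA, showing by induction that certain vectors built from the iterates form a basis of the Krylov subspace.

We work with residual polynomials instead, for which the required spanning property can be read off from the degrees. The ingredients are familiar. Residual polynomials are standard for GMRES \cite{Saad}, as is the fact that their degree is exact at a step that reduces the residual norm. Identifying affine combinations of iterates with normalized polynomials is common in the theory of extrapolation and AA \cite{Scieur,DHK}. A polynomial recurrence for NGMRES appears in \cite[Theorem 3.1]{GH}, although the equivalence proof there does not use it. With these ingredients we obtain the following, in each case up to the first step at which the relevant GMRES residual norm fails to decrease.
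\begin{itemize}
 \item A short, self-contained proof of \cite[Theorem 2.3]{He}, and hence of its left-preconditioned counterpart \cite[Theorem 3.4]{He}.
 \item A short proof of the windowed results \cite[Theorems 2.4 and 3.5]{He} for symmetric or shifted skew-symmetric preconditioned matrices. It applies whenever the transpose of the preconditioned matrix is a polynomial in that matrix of degree at most the window depth.
 \item An identification of the full versions of the methods AAg and AAr of \cite{He} with preconditioned GMRES started at $q(x_0)$. Their relation to GMRES is listed as unknown in \cite[Table 1]{He}.
\end{itemize}

Section \ref{sec:NG} proves the main theorem and then treats finite windows. Section \ref{sec:var} covers the variants with modified least-squares problems, and section \ref{sec:con} concludes.

\section{NGMRES on preconditioned Richardson iteration}\label{sec:NG}

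We write $\|\cdot\|$ for the 2-norm and $\aff$ for the affine hull, that is, the set of linear combinations whose coefficients sum to one. A nonempty affine subspace of $\mathbb{R}^n$ has exactly one vector of least norm, which we call its \emph{shortest vector}. Since $A$ is invertible, two iterates are equal if and only if their residuals are equal.

\subsection{Full NGMRES}

Algorithm \ref{alg:NG} defines NGMRES($m$). Full NGMRES is the case $m=\infty$, in which $m_k=k$. We impose no stopping rule, so $x_k$ is defined for every $k$.

\begin{algorithm}[H]
\caption{NGMRES($m$)}\label{alg:NG}
\begin{algorithmic}[1]
\STATE \textbf{input:} initial guess $x_0$ and depth $m$
\FOR{$k=0,1,\dots$}
\STATE set $m_k=\min\{k,m\}$ and choose any $(\beta_0,\dots,\beta_{m_k})$ that minimizes
\begin{equation}\label{eq:ls}
 \Big\|g(q(x_k))+\sum_{i=0}^{m_k}\beta_i\big(g(q(x_k))-g(x_{k-i})\big)\Big\|
\end{equation}
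\STATE set $x_{k+1}=q(x_k)+\sum_{i=0}^{m_k}\beta_i\big(q(x_k)-x_{k-i}\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $x_k^{Gr}$ be the iterates of GMRES for $Ax=b$ with right preconditioner $P$, and let $\bar r_k^{Gr}=g(x_k^{Gr})$.

\begin{theorem}[{He \cite[Theorem 2.3]{He}}]\label{thm:main}
Start full NGMRES for \eqref{eq:q} and right-preconditioned GMRES from the same $x_0$. Let $k^*\geq1$ be an integer such that
\begin{equation}\label{eq:dec}
 \|\bar r_j^{Gr}\|<\|\bar r_{j-1}^{Gr}\|\qquad\text{for }0<j<k^*.
\end{equation}
Then $x_k=x_k^{Gr}$ for $0\leq k\leq k^*$.
\end{theorem}

The statement in \cite{He} also assumes $\bar r^{Gr}_{k^*-1}\neq0$, which we do not need. To prepare the proof, we restate the definitions of the two methods in terms of residuals.

Because $g$ is affine, the vector inside the norm in \eqref{eq:ls} equals $g(x_{k+1})$. As the $\beta_i$ vary, it runs through the affine hull of $\bar r_{k-m_k},\dots,\bar r_k$ and $g(q(x_k))=(I-AP)\bar r_k$. Hence
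\begin{equation}\label{eq:NG}
 \bar r_{k+1}\ \text{ is the shortest vector of }\ \aff\{\bar r_{k-m_k},\dots,\bar r_k,(I-AP)\bar r_k\}.
\end{equation}
By definition \cite[Chapter 9]{Saad}, $x_k^{Gr}$ minimizes $\|g(x)\|$ over the points $x=x_0+Ps(AP)\bar r_0$, where $s$ is a real polynomial of degree less than $k$ (with $s=0$ if $k=0$). Such a point has residual $p(AP)\bar r_0$ with $p(t)=1+ts(t)$. Writing
\begin{equation*}
 \Pi_k=\{p\in\mathbb{R}[t]:\ \deg p\leq k,\ p(0)=1\},
\end{equation*}
we see that
\begin{equation}\label{eq:G}
 \bar r_k^{Gr}\ \text{ is the shortest vector of }\ \mathcal{R}_k=\{p(AP)\bar r_0:\ p\in\Pi_k\}.
\end{equation}

\begin{lemma}\label{lem:poly}
If $u_j\in\Pi_j$ has degree exactly $j$ for $j=0,\dots,k$, then $\aff\{u_0,\dots,u_k\}=\Pi_k$.
\end{lemma}
\begin{proof}
Every affine combination of the $u_j$ lies in $\Pi_k$. Conversely, there is one $u_j$ of each degree, so any $p\in\Pi_k$ can be written as $\sum_j c_ju_j$. Setting $t=0$ gives $\sum_jc_j=1$.
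\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $p_j\in\Pi_j$ with $\bar r_j^{Gr}=p_j(AP)\bar r_0$. Then $p_0=1$. For $0<j<k^*$ we have $\deg p_j=j$, because by \eqref{eq:dec} the vector $\bar r_j^{Gr}$ is too short to lie in $\mathcal{R}_{j-1}$.

Thus, for $0\leq k<k^*$, the polynomials $p_0,\dots,p_k,(1-t)p_k$ have degrees $0,\dots,k+1$ and equal $1$ at $t=0$. By Lemma \ref{lem:poly}, their affine hull is $\Pi_{k+1}$. Applying the linear map $p\mapsto p(AP)\bar r_0$ gives
\begin{equation}\label{eq:hull}
 \aff\{\bar r_0^{Gr},\dots,\bar r_k^{Gr},(I-AP)\bar r_k^{Gr}\}=\mathcal{R}_{k+1}.
\end{equation}
If the two methods agree through step $k$, then by \eqref{eq:NG} and \eqref{eq:G} both take the shortest vector of this set as their next residual, so they agree at step $k+1$. They agree at step $0$, and the theorem follows.
\end{proof}

\begin{remark}
The proofs in \cite{GH,He} introduce auxiliary vectors, change variables in the least-squares problem, and show that these vectors are a basis of the Krylov subspace. This takes two interlocking claims and two non-membership statements, one for the new residual and one for the new iterate. In \cite{GH}, the first non-membership statement is imported from \cite[Lemma 2.4]{WN}. Here, all that remains of this work is the observation $\deg p_j=j$. A linear map carries affine hulls onto affine hulls whether or not it is injective, so we never need to know that the Krylov subspace grows or that the new residual leaves it.
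\end{remark}

The description \eqref{eq:NG} also shows what happens once \eqref{eq:dec} fails. The corresponding question for AA was settled by Potra and Engler \cite{PE}.

\begin{remark}\label{rem:stag}
Let $\ell\geq1$ be the first index with $\|\bar r_\ell^{Gr}\|=\|\bar r_{\ell-1}^{Gr}\|$. Since $\mathcal{R}_{\ell-1}\subseteq\mathcal{R}_\ell$ and shortest vectors are unique, $x_\ell^{Gr}=x_{\ell-1}^{Gr}$. Theorem \ref{thm:main} with $k^*=\ell$ then gives $x_\ell=x_{\ell-1}$ for full NGMRES. Whenever $x_k=x_{k-1}$, the hull in \eqref{eq:NG} is the same as at the previous step, so $x_{k+1}=x_k$. Hence $x_k=x_{\ell-1}^{Gr}$ for all $k\geq\ell-1$.
\end{remark}

\begin{example}\label{ex:stag}
Take $A=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, $P=I$, $b=(1,0)^T$ and $x_0=0$. Then $A\bar r_0\perp\bar r_0$, so $x_1^{Gr}=x_0$, and full NGMRES stays at $0$ by Remark \ref{rem:stag}. On the other hand, $x_2^{Gr}=(0,1)^T$ solves the system. Assumption \eqref{eq:dec} therefore cannot be omitted.
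\end{example}

\subsection{Windowed NGMRES}

For special matrices, the older iterates can be discarded without changing the result.

\begin{theorem}\label{thm:window}
Let $m\geq1$, and suppose that $(AP)^T=h(AP)$ for a real polynomial $h$ of degree at most $m$. Start NGMRES($m$) for \eqref{eq:q} and right-preconditioned GMRES from the same $x_0$, and assume \eqref{eq:dec}. Then $x_k=x_k^{Gr}$ for $0\leq k\leq k^*$.
\end{theorem}

If $AP$ is symmetric, take $h(t)=t$. If $AP=\tau I+S$ with $\tau\in\mathbb{R}$ and $S^T=-S$, take $h(t)=2\tau-t$. In these two cases every $m\geq1$ is allowed, which is \cite[Theorem 2.4]{He}. The proof there refers to the analysis of the normal equations in \cite[Theorem 3.6]{GH}. We instead combine \eqref{eq:hull} with the classical orthogonality argument for short recurrences \cite{EES,FM}. The condition on $(AP)^T$ is that of Faber and Manteuffel \cite{FM}.

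\begin{proof}
Put $M=AP$ and $L_j=\spn\{M\bar r_0,\dots,M^j\bar r_0\}$, with $L_0=\{0\}$. Then $\mathcal{R}_j=\bar r_0+L_j$, so $\bar r_j^{Gr}\perp L_j$ by \eqref{eq:G}. For $j\geq1$, the difference $d_j=\bar r_j^{Gr}-\bar r_{j-1}^{Gr}$ lies in $L_j$ and is orthogonal to $L_{j-1}$. The $d_j$ are therefore pairwise orthogonal.

Let $0\leq k<k^*$. By \eqref{eq:hull}, there are scalars $c,c_1,\dots,c_k$ such that
\begin{equation}\label{eq:d}
 d_{k+1}=cM\bar r_k^{Gr}+\sum_{j=1}^kc_jd_j.
\end{equation}
For $1\leq j\leq k-m$ we have $M^Td_j=h(M)d_j\in L_{j+m}\subseteq L_k$, so $d_j^TM\bar r_k^{Gr}=0$. Multiplying \eqref{eq:d} by $d_j^T$ gives $c_j\|d_j\|^2=0$. These terms drop out of \eqref{eq:d}, and
\begin{equation*}
 \bar r_{k+1}^{Gr}\in\aff\{\bar r_{k-m_k}^{Gr},\dots,\bar r_k^{Gr},(I-M)\bar r_k^{Gr}\}\subseteq\mathcal{R}_{k+1}.
\end{equation*}
Being the shortest vector of the larger set, $\bar r_{k+1}^{Gr}$ is the shortest vector of the smaller one. The result follows from \eqref{eq:NG} by induction on $k$.
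\end{proof}

\section{Variants Using Modified Least-Squares Problems}\label{sec:var}

Three further methods are introduced in \cite{He}. The first, NGMRESr($m$), is Algorithm \ref{alg:NG} with $r$ in place of $g$ in \eqref{eq:ls}. Let $x_k^{Gl}$ be the iterates of left-preconditioned GMRES, that is, of GMRES for $PAx=Pb$. The next statement contains \cite[Theorems 3.4 and 3.5]{He}, and we use the same reduction as that paper.

\begin{theorem}\label{thm:left}
Start NGMRESr for \eqref{eq:q} and left-preconditioned GMRES from the same $x_0$. Let $k^*\geq1$, and assume $\|r(x_j^{Gl})\|<\|r(x_{j-1}^{Gl})\|$ for $0<j<k^*$. Then full NGMRESr satisfies $x_k=x_k^{Gl}$ for $0\leq k\leq k^*$. So does NGMRESr($m$) with $m\geq1$, provided that $(PA)^T=h(PA)$ for a real polynomial $h$ of degree at most $m$.
\end{theorem}
\begin{proof}
Replacing $(A,b,P)$ by $(PA,Pb,I)$ leaves $q$ unchanged, turns $g$ into $r$, and turns $x_k^{Gr}$ into $x_k^{Gl}$. Apply Theorems \ref{thm:main} and \ref{thm:window}.
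\end{proof}

The other two methods are variants of AA. In their full versions,
\begin{equation*}
 x_{k+1}=q(x_k)+\sum_{i=1}^{k}\alpha_i\big(q(x_k)-q(x_{k-i})\big).
\end{equation*}
The method AAg chooses the $\alpha_i$ to minimize
\begin{equation}\label{eq:lsAA}
 \Big\|g(q(x_k))+\sum_{i=1}^{k}\alpha_i\big(g(q(x_k))-g(q(x_{k-i}))\big)\Big\|,
\end{equation}
and AAr does the same with $r$ in place of $g$. The degree count applies to both, once GMRES is given a different initial guess.

\begin{theorem}\label{thm:AA}
Let $x_k$ be the iterates of full AAg for \eqref{eq:q} started at $x_0$, and let $\hat x_k$ be those of right-preconditioned GMRES started at $\hat x_0=q(x_0)$. Let $k^*\geq1$, and assume $\|g(\hat x_j)\|<\|g(\hat x_{j-1})\|$ for $0<j<k^*$. Then $x_{k+1}=\hat x_k$ for $0\leq k\leq k^*$. The same holds for full AAr and left-preconditioned GMRES, with $r$ in place of $g$ in the assumption.
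\end{theorem}
\begin{proof}
Let $H=I-AP$, so that $g(\hat x_0)=H\bar r_0$. Since $g$ is affine, \eqref{eq:lsAA} says that $\bar r_{k+1}$ is the shortest vector of $H\aff\{\bar r_0,\dots,\bar r_k\}$. Write $g(\hat x_j)=p_j(AP)H\bar r_0$ with $p_j\in\Pi_j$. As in the proof of Theorem \ref{thm:main}, $\deg p_j=j$ for $0\leq j<k^*$.

We have $x_1=q(x_0)=\hat x_0$. Let $1\leq k\leq k^*$, and suppose that $x_{j+1}=\hat x_j$ for $0\leq j<k$. Then $\bar r_0,\dots,\bar r_k$ are the images under $p\mapsto p(AP)\bar r_0$ of
\begin{equation*}
 1,\ (1-t)p_0,\ \dots,\ (1-t)p_{k-1}.
\end{equation*}
By Lemma \ref{lem:poly}, these polynomials have affine hull $\Pi_k$. As $H$ commutes with $AP$,
\begin{equation*}
 H\aff\{\bar r_0,\dots,\bar r_k\}=\{p(AP)g(\hat x_0):\ p\in\Pi_k\}.
\end{equation*}
By \eqref{eq:G} for the initial guess $\hat x_0$, the shortest vector of this set is $g(\hat x_k)$. Hence $x_{k+1}=\hat x_k$. For AAr, replace $(A,b,P)$ by $(PA,Pb,I)$.
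\end{proof}

Table \ref{tab:sum} collects the results for the full methods.

\begin{table}[H]
\centering
\caption{Full methods applied to \eqref{eq:q} from $x_0$, and the matching GMRES runs. Each identity holds for $0\leq k\leq k^*$ if the residual norm minimized by that GMRES run strictly decreases at steps $1,\dots,k^*-1$.}\label{tab:sum}
\begin{tabular}{l|c|c|c}
\hline
Method & Preconditioning & GMRES starts at & $k$th GMRES iterate\\
\hline
NGMRES & right & $x_0$ & $x_k$\\
NGMRESr & left & $x_0$ & $x_k$\\
AAg & right & $q(x_0)$ & $x_{k+1}$\\
AAr & left & $q(x_0)$ & $x_{k+1}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}

While the GMRES residual norms strictly decrease, there is one residual polynomial of each degree, and a Richardson step supplies the next degree. Full NGMRES and right-preconditioned GMRES therefore minimize the same norm over the same set. Under the corresponding strict-decrease assumptions, this count also identifies full NGMRESr, AAg and AAr with GMRES runs. One further orthogonality argument gives the equivalence for depth $m$ when the transpose of the preconditioned matrix is a polynomial of degree at most $m$ in that matrix. All of these statements concern linear systems with a fixed invertible preconditioner, in exact arithmetic.

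\end{document}
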